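# Finite-horizon regret in the Brier game

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the Brier game with $K$ experts, the regret bound $\ln K$ cannot be replaced by a smaller constant. We show that it can be lowered at every finite time $N$, and that the largest possible gain is of order $\min(\ln K,(\ln K)^2/N)$. When $K$ and $N/\ln K$ are large, the optimal regret is $\ln K-(\frac13+o(1))(\ln K)^2/N$ for a known horizon. It is $\ln K-(\frac19+o(1))(\ln K)^2/N$ for strategies that keep the bound $\ln K$ at all times, and one explicit algorithm attains this value without knowing $N$.

## 1 Introduction

For mixable loss functions, Vovk's aggregating algorithm [15] loses at most a constant more than the best of $K$ experts. Matching lower bounds for long games are due to Haussler, Kivinen and Warmuth [7] and to Vovk [16]; see [2] for background. Vovk and Zhdanov [17] settled the case of the Brier game with any finite number of observations. Their strong aggregating algorithm has regret at most $\ln K$ at all times, and no smaller constant can be guaranteed.

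Later work extended this theorem. Van Erven, Reid and Williamson [5] computed the mixability constant of smooth proper losses. Mhammedi and Williamson [10] showed that, among aggregating algorithms built from general entropies, Shannon's entropy gives the best worst-case bound. For the Brier game these results again give $\ln K$.

The optimality of $\ln K$ concerns games of unlimited length. About the regret after $N$ steps one can ask two questions.

**Known horizon:** how small can it be made if only step $N$ matters?

**Unknown horizon:** how small can it be made without giving up the bound $\ln K$ at any other step?

This paper determines the gain over $\ln K$ in both cases. It does so up to absolute constant factors for all $K$ and $N$, and with sharp constants when $K$ and $N/\ln K$ tend to infinity. The two constants differ by a factor of 3. (For linear losses and two experts, the price of an unknown horizon was found in [6].) To our knowledge the results are new even for binary observations. They also require a change of algorithm: for fixed $K$, the worst-case gain of the algorithm of [17] is only $O((\ln N)^4/N^3)$, as Appendix B shows.

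## 2 Prediction algorithms and loss bounds

Let $\Omega=\{1,\dots,n\}$ with $n\ge2$, and let $\Gamma\subset\mathbb R^n$ be the probability simplex, with vertices $\delta_\omega$. The Brier loss is $\lambda(\omega,\gamma):=\|\gamma-\delta_\omega\|^2$, where the norm is Euclidean. There are $K\ge2$ experts, and we write $\ell:=\ln K$.

> **Protocol.** At each step $t=1,2,\dots$:
> 1. The experts choose $\gamma_t^1,\dots,\gamma_t^K\in\Gamma$.
> 2. Learner chooses $\gamma_t\in\Gamma$.
> 3. Reality chooses $\omega_t\in\Omega$.

Let $L_t$ and $L_t^k$ be the cumulative losses of Learner and of expert $k$. The regrets are $R_t^k:=L_t-L_t^k$ and $R_t:=\max_kR_t^k$. Call a strategy for Learner *safe* if it guarantees the bound of [17], that is, $R_t\le\ell$ for all $t$.

Let $V(K,N)$ be the infimum of the worst-case value of $R_N$ over all strategies, and let $U(K,N)$ be the same infimum over safe strategies. In both cases the strategy may depend on $N$. We have $0\le V\le U\le\ell$; the first inequality holds because all experts may predict perfectly. All constants and $o(1)$ terms below are uniform in $n$.

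Both our algorithms use the substitution function of [17]. Write $z^+:=\max(z,0)$. Given $G:\Omega\to\mathbb R$, let $\nu$ be the unique solution of $\sum_\omega(\nu-G(\omega))^+=2$, and define $\operatorname{Sub}(G)\in\Gamma$ by
$$\operatorname{Sub}(G)_\omega:=(\nu-G(\omega))^+/2 .$$
The first algorithm replaces the usual potential $e^z$ by
$$\Phi_t(z):=\exp\Bigl(z+\frac{\phi(z)^2}{9t}\Bigr),\qquad\text{where}\quad \phi(z):=z^+-8\ln\Bigl(1+\frac{z^+}8\Bigr).$$
Each $\Phi_t$, $t\ge1$, is an increasing bijection from $\mathbb R$ to $(0,\infty)$. Also $\phi(z)>0$ for $z>0$, and $\phi(z)\sim z$ as $z\to\infty$.

> **Algorithm 1 (unknown horizon).** At step $t$:
> 1. For each $\omega\in\Omega$, find $G_t(\omega)$ from
> $$\sum_{k=1}^K\Phi_t\bigl(R_{t-1}^k+G_t(\omega)-\lambda(\omega,\gamma_t^k)\bigr)=K.$$
> 2. Predict $\gamma_t:=\operatorname{Sub}(G_t)$.

**Theorem 1.** *Algorithm 1 guarantees*
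$$R_N+\frac{\phi(R_N)^2}{9N}\le\ln K\qquad\text{for all }N=1,2,\dots\tag{1}$$
*As $K\to\infty$ and $N/\ln K\to\infty$, both its worst-case regret at step $N$ and $U(K,N)$ are equal to*
$$\ln K-\Bigl(\frac19+o(1)\Bigr)\frac{(\ln K)^2}{N}.\tag{2}$$

The second algorithm is the aggregating algorithm with a learning rate at which the game is no longer mixable. For $|a|\le1/2$ put
$$J(a):=(\tfrac12+a)\ln(1+2a)+(\tfrac12-a)\ln(1-2a)=\sum_{m\ge1}\frac{(2a)^{2m}}{2m(2m-1)}.$$
For $N\ge18\ell$, define $\epsilon>0$ by $J(\epsilon)=\ell/N$. Since $J(a)\ge2a^2$, we have $\epsilon\le1/6$.

> **Algorithm 2 (known horizon).** Set $\eta:=J'(\epsilon)/(4\epsilon)>1$. At step $t\le N$:
> 1. Take weights $w^k\propto e^{-\eta L_{t-1}^k}$ summing to 1.
> 2. Set $G_t(\omega):=-\frac1\eta\ln\sum_kw^ke^{-\eta\lambda(\omega,\gamma_t^k)}$ for $\omega\in\Omega$.
> 3. Predict $\gamma_t:=\operatorname{Sub}(G_t)$.

**Theorem 2.** *If $N\ge18\ln K$, Algorithm 2 guarantees $R_N\le2N\epsilon^2$, and*
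$$2N\epsilon^2-1000\,\frac{(\ln K)^{8/5}}N\le V(K,N)\le2N\epsilon^2.\tag{3}$$
*In particular, as $K\to\infty$ and $N/\ln K\to\infty$,*
$$V(K,N)=\ln K-\Bigl(\frac13+o(1)\Bigr)\frac{(\ln K)^2}N.\tag{4}$$

**Corollary 1.** *There are absolute constants $c,C>0$ such that, for all $K\ge2$ and $N\ge1$,*
$$c\min(\ell,\ell^2/N)\le\ell-U(K,N)\le\ell-V(K,N)\le C\min(\ell,\ell^2/N).$$

Sections 3 and 4 prove the lower bounds and the one-step inequalities behind the two algorithms. Section 5 derives the algorithms' guarantees from those inequalities.

## 3 Proof of Theorem 1

The proof compares the Brier loss with the log loss up to fourth order. Let $D$ be the Kullback–Leibler divergence and $H$ the Shannon entropy. Write $[a]:=(\frac12+a,\frac12-a,0,\dots,0)\in\Gamma$ and
$$\kappa(a):=J(a)-2a^2=\tfrac43a^4+\cdots,\qquad\text{so that}\quad\kappa''(z)=\frac{16z^2}{1-4z^2}.$$
Since $D([a]\|[b])=J(a)-J(b)-J'(b)(a-b)$, we have
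$$D([a]\|[b])=2(a-b)^2+B(a,b),\qquad B(a,b):=\int_b^a(a-z)\kappa''(z)\,dz.\tag{5}$$
With $d=a-b$, the main part of $B(a,b)$ is
$$\int_b^a(a-z)\,16z^2\,dz=\tfrac49d^4+8d^2\bigl(b+\tfrac d3\bigr)^2.\tag{6}$$
This is three times as large at $b=0$ as at $b=-d/3$, which will account for the difference between (2) and (4).

Let $q,p\in\Gamma$ be at total variation distance $d=\sum_\omega(q_\omega-p_\omega)^+$. Merging the observations into $\{\omega:q_\omega>p_\omega\}$ and its complement does not increase $D$. So (5) and (6) give Kullback's inequality [9], $D(q\|p)\ge2d^2+\frac49d^4$. As $\|q-p\|^2\le2d^2$, we obtain
$$D(q\|p)\ge\|q-p\|^2+\tfrac19\|q-p\|^4.\tag{7}$$

### The one-step inequality

The next lemma says that $\Phi_t(R_t^k)$ is a supermartingale in the sense used in defensive forecasting [3]. Set $\Phi_0(0):=1$.

**Lemma 1.** *Let $p,\gamma\in\Gamma$ and $r(\omega):=\lambda(\omega,p)-\lambda(\omega,\gamma)$. If $t\ge2$ and $R\in\mathbb R$, or if $t=1$ and $R=0$, then*
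$$\mathbb E_p\,\Phi_t(R+r)\le\Phi_{t-1}(R).$$

*Proof.* Define $q\in\Gamma$ by $q_\omega\propto p_\omega\Phi_t(R+r(\omega))$. Put $x:=\|q-p\|^2$, $y:=\|q-\gamma\|^2$ and $g:=\phi^2$. Then $\mathbb E_qr=x-y$, and by (7)
$$\ln\mathbb E_p\Phi_t(R+r)=\mathbb E_q\ln\Phi_t(R+r)-D(q\|p)\le R-y-\frac{x^2}9+\frac{\mathbb E_q\,g(R+r)}{9t}.\tag{8}$$
It suffices to prove
$$\mathbb E_q\,g(R+r)\le(\phi(R)+x)^2+9y.\tag{9}$$
Indeed, (8) is then at most $R+\frac19\bigl((\phi(R)+x)^2/t-x^2\bigr)$. This is $0$ when $t=1$ and $R=0$. For $t\ge2$ it is at most $R+\phi(R)^2/(9(t-1))$, by the Cauchy–Schwarz inequality.

We first bound the moments of $r$. With $v:=\gamma-p$ and $\bar p:=(p+\gamma)/2$,
$$r(\omega)=2\langle v,\delta_\omega-\bar p\rangle,\qquad x+y=\tfrac12\|v\|^2+2\|q-\bar p\|^2.$$
The variance of $v_\omega$ under $q$ is at most $(\max v_\omega-\min v_\omega)^2/4\le\|v\|^2/2$. Squared distances in $\Gamma$ are at most 2. Hence
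$$\mathbb E_qr^2\le2\|v\|^2+4\langle v,q-\bar p\rangle^2\le4(x+y).$$
Pointwise we have both $r^2\le8\|v\|^2\le16(x+y)$ and $r^2\le4$. Using $x\le2$, we get
$$\mathbb E_qr^4\le4x\cdot16(x+y)+4y\cdot4\le64x^2+144y.$$

Next we expand $g$. The derivative $\phi'(z)=z^+/(z^++8)$ is $\frac18$-Lipschitz. Integrating it gives
$$\frac{z^2}{2(z+8)}\le\phi(z)\le\frac{z^2}{16}\qquad(z\ge0).\tag{10}$$
The function $g$ is twice continuously differentiable and vanishes for $z\le0$. For $z>0$, the upper bound in (10) gives $g''=2\phi'^2+16\phi/(z+8)^2\le3\phi'^2$. Put $\rho:=\phi'(R)$. For $u\in[0,1]$,
$$g''(R+ur)\le3(\rho+u|r|/8)^2\le4\rho^2+\tfrac3{16}u^2r^2.$$
Taylor's formula with integral remainder yields
$$g(R+r)\le\phi(R)^2+2\phi(R)\rho\, r+2\rho^2r^2+r^4/64,$$
and so
$$\mathbb E_q\,g(R+r)\le\phi(R)^2+\bigl(2\phi(R)\rho+8\rho^2\bigr)x+x^2+\bigl(8\rho^2-2\phi(R)\rho+\tfrac94\bigr)y.$$

If $R\le0$, then $\phi(R)=\rho=0$ and (9) follows. Let $R>0$. The lower bound in (10) gives $8\rho^2\le2\phi(R)(1-\rho)$, so the coefficient of $x$ is at most $2\phi(R)$. It also gives $8\rho^2-2\phi(R)\rho\le(8-R)\rho^2\le2$, since $\rho\le\frac12$ for $R\le8$. So the coefficient of $y$ is less than 9, and (9) holds. ∎

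Section 5 deduces (1) from Lemma 1. By (1), Algorithm 1 is safe, and in every play either $R_N\le\ell-\ell^2/(9N)$ or
$$R_N\le\ell-\frac{\phi\bigl(\ell-\ell^2/(9N)\bigr)^2}{9N}.$$
Since $\phi(z)\sim z$, its worst-case regret is at most (2). It remains to show that no safe strategy does better.

### Random environments

As in [7, 16], the lower bounds use random observations. A *design* of length $T$ specifies the experts' predictions $\gamma_t^k=[a_t^k]$, with $|a_t^k|<\frac12$, as functions of the past observations. An index $\theta$ is drawn from a prior $\pi$ and hidden from Learner, and $\omega_t$ is drawn from $\gamma_t^\theta$. Let $w_t$ be the posterior distribution of $\theta$ after step $t$. Define the *cost* of step $t$ by
$$c_t:=\sum_kw_{t-1}^kB(a_t^k,\bar a_t),\qquad\text{where}\quad\bar a_t:=\sum_kw_{t-1}^ka_t^k.$$
The *waste* of the design is $W:=\mathbb E\bigl(H(w_T)+\sum_{t\le T}c_t\bigr)$. Every strategy for Learner satisfies
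$$\mathbb E\,R_T^\theta\ge H(\pi)-W.\tag{11}$$
To see this, condition on the first $t-1$ observations. The expected increment of $R^\theta$ is
$$\sum_kw_{t-1}^k\|\gamma_t-\gamma_t^k\|^2\ge2\sum_kw_{t-1}^k(a_t^k-\bar a_t)^2=\sum_kw_{t-1}^kD([a_t^k]\|[\bar a_t])-c_t.$$
The last sum is the expected value of $H(w_{t-1})-H(w_t)$. Summing over $t$ gives (11).

To make the waste small, we split the experts into two groups of nearly equal posterior weight and follow a moment of the posterior. These devices come from coding with feedback [1, 8, 11, 13]. Here we also vary the strength of the signal over time.

A *balanced step of amplitude* $a\in(0,\frac12)$ from the posterior $w$ is defined as follows. Let $*$ be an expert of largest weight. Go through the other experts in turn and give each $a^k=\pm a$, with sign opposite to the current partial sum of the $w^ka^k$ (either sign if that sum is zero). The partial sums stay within $\pm w^*a$. Hence we can choose $a^*\in[-a,a]$ so that $\bar a=0$, and then $w^*|a^*|\le(1-w^*)a$.

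Fix $s\in(0,\frac12]$ and put $\sigma:=s(1-s)$ and $Z(w):=\sum_k(w^k)^{1-s}-1$. From $1-u\le\ln(1/u)\le(u^{-s}-1)/s$ we get
$$1-w^*\le H(w)\le Z(w)/s.\tag{12}$$
By convexity, $\kappa(a^k)\le\kappa(a)|a^k|/a$. So the cost of a balanced step satisfies
$$\sum_kw^k\kappa(a^k)\le\kappa(a)\min\bigl(1,\,2Z(w)/s\bigr).\tag{13}$$
The new posterior $w'$ has components $w^k(1\pm2a^k)$, each sign having probability $\frac12$. The binomial series gives
$$\frac{(1+2z)^{1-s}+(1-2z)^{1-s}}2=1-\sigma\sum_{m\ge1}\frac{\prod_{i=1}^{2m-2}(i+s)}{(2m)!}(2z)^{2m}\le1-\sigma J(z).$$
Since $\sum_{k\ne*}(w^k)^{1-s}\ge Z(w)$, it follows that
$$\mathbb E\,Z(w')\le(1-\sigma J(a))\,Z(w).\tag{14}$$
Finally, $J'(a)\le4a/(1-4a^2)$ implies $\kappa'=J'-4a\le4a^2J'\le2JJ'$. Therefore
$$\kappa(a')-\kappa(a)\le J(a')^2-J(a)^2\qquad(0\le a\le a'<\tfrac12),\tag{15}$$
and in particular $\kappa\le J^2$.

**Lemma 2.** *For every prior $\pi$, every $s\in(0,\frac12]$ and every $T\ge0$, some design of length $T$ has waste at most $32Z(\pi)/(s^3(T+1))$.*

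*Proof.* Put $\mu:=4/\sigma$. When $m$ steps remain, make a balanced step with $J(a)=2/(\sigma(m+\mu))$. This is possible because the right-hand side is less than $\frac12<\ln2$. The factor in (14) is
$$1-\frac2{m+\mu}\le\Bigl(\frac{m-1+\mu}{m+\mu}\Bigr)^2.$$
So when $m$ steps remain, $\mathbb EZ\le Z(\pi)(m+\mu)^2/(T+\mu)^2$. By (13) and $\kappa\le J^2$, each step has expected cost at most $8Z(\pi)/(s\sigma^2(T+\mu)^2)$. By (12), the expected final entropy is at most twice this amount. Thus
$$W\le\frac{8Z(\pi)(T+2)}{s\sigma^2(T+\mu)^2}\le\frac{32Z(\pi)}{s^3(T+1)}.\qquad∎$$

**Lemma 3.** *A safe strategy ensures $\sum_ke^{R_t^k}\le K$ at every step of every play.*

*Proof.* Given a position after step $t$, let $\Lambda:=\sum_ke^{R_t^k}$ and $\pi^k:=e^{R_t^k}/\Lambda$. Continue the play with the design of Lemma 2. By (11), applied to the continuation,
$$\ell\ge\mathbb E\,R_{t+T}^\theta\ge\sum_k\pi^kR_t^k+H(\pi)-W=\ln\Lambda-W.$$
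Let $T\to\infty$, so that $W\to0$. ∎

### The lower bound for safe strategies

Suppose a safe strategy guarantees $R_N\le\ell-\Delta$, where $\Delta\ge0$. The environment will try to make expert 1 the winner. It succeeds only rarely, but Lemma 3 prevents Learner from exploiting the failures.

Let experts $2,\dots,K$ always agree, and treat them as a single expert 2 with prior weight $1-1/K$. Write $w_t\in[0,1]$ for the posterior weight of expert 1, so that $\mathbb Ew_t=1/K$. Let $h$ be the binary entropy, and put
$$Y:=\ell-w_NR_N^1-(1-w_N)\bigl(R_N^2+\ln(K-1)\bigr)-h(w_N).$$
Lemma 3 and the inequality $wx+(1-w)y+h(w)\le\ln(e^x+e^y)$ give $Y\ge0$. Lemma 3 also gives $R_N^2+\ln(K-1)\le\ell$, whence $Y\ge w_N\Delta-h(w_N)$. By (11),
$$\mathbb EY=h(1/K)-\mathbb ER_N^\theta-\mathbb Eh(w_N)\le\mathbb E\sum_{t\le N}c_t.$$
So for every design and every event $A$ determined by the observations,
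$$\frac\Delta K\,\mathbb P(A\mid\theta=1)=\Delta\,\mathbb E(w_N1_A)\le\mathbb E\sum_{t\le N}c_t+\mathbb E\bigl(h(w_N)1_A\bigr).\tag{16}$$

Fix $\alpha\in(0,\frac14]$. Let $M:=N-\lfloor\alpha N\rfloor$, and define $d>0$ by $2Md^2=(1+\alpha)\ell$. In the limit considered, $d\to0$ and eventually $1/K<\alpha$. In the first phase of the design,
$$a_t^1:=\frac{2d}3,\qquad a_t^2:=-\frac d3-\frac{d\,w_{t-1}}{1-w_{t-1}},\qquad\text{so that}\quad\bar a_t=-\frac d3.$$
This phase ends as soon as $w_t\ge\alpha$, and after step $M$ at the latest. Let $A$ be the event that it ends with $w_t\ge\alpha$. On $A$, use Lemma 2 with $s=\frac12$ for the remaining steps. Off $A$, let all experts predict $[0]$ from then on, at no cost.

*First phase.* Put $\beta:=1/(1-4d^2)$ and $w:=w_{t-1}<\alpha$. Both $|a_t^1|$ and $|a_t^2|$ are at most $2d/3$. By (5) and (6),
$$B(a_t^1,\bar a_t)\le\tfrac49\beta d^4,\qquad B(a_t^2,\bar a_t)\le\tfrac{32}9\beta d^4\frac{w^2}{(1-w)^2}.$$
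Thus $c_t\le\frac49\beta d^4(1+11\alpha)w_{t-1}$. The expected cost of the phase is at most
$$\frac49\beta d^4(1+11\alpha)\frac MK\le\frac{\beta(1+\alpha)^2(1+11\alpha)}{9(1-\alpha)}\cdot\frac{\ell^2}{NK}.$$

*Second phase.* Since $w_t$ is a nonnegative martingale, $\mathbb P(A)\le1/(\alpha K)$. At least $\lfloor\alpha N\rfloor$ steps remain, and $Z\le\sqrt2-1<\frac12$. By Lemma 2, the costs of this phase and the last term of (16) together contribute at most $128/(\alpha^2NK)$.

*Probability of success.* Given $\theta=1$, the first-phase increments of $\ln w_t$ are the initial terms of an i.i.d. sequence. Its terms are $O(d)$ and have mean $D([2d/3]\|[-d/3])\ge2d^2$. The sum of its first $M$ terms therefore has mean at least $(1+\alpha)\ell$ and variance $O(\ell)$. If $A$ fails, this sum equals $\ln w_M+\ell<\ell$. Chebyshev's inequality gives $\mathbb P(A\mid\theta=1)\ge1-O(1/(\alpha^2\ell))$.

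Substituting the three estimates into (16), we obtain, uniformly over safe strategies,
$$\frac{N\Delta}{\ell^2}\le\frac{(1+\alpha)^2(1+11\alpha)}{9(1-\alpha)}+o(1).$$
As $\alpha$ can be arbitrarily small, $U(K,N)$ is at least (2).

## 4 Proof of Theorem 2

### The one-step inequality

For a known horizon, (7) is needed only on average over a random $q$ whose mean is $p$. In that form it can be strengthened. Put $\xi:=2\eta\epsilon^2-J(\epsilon)$.

**Lemma 4.** *If $Q$ is a random element of $\Gamma$ with mean $p$, then*
$$\eta\,\mathbb E\|Q-p\|^2-\mathbb E\,D(Q\|p)\le\xi.$$

*Proof.* By a theorem of Vontobel (Appendix A), the function $q\mapsto-2H(q)-\sum_iJ(q_i-\frac12)$ is convex on $\Gamma$. Since $\mathbb ED(Q\|p)=H(p)-\mathbb EH(Q)$, Jensen's inequality gives
$$2\,\mathbb ED(Q\|p)\ge\sum_i\Bigl(\mathbb EJ(Q_i-\tfrac12)-J(p_i-\tfrac12)\Bigr).$$
The series for $J$ shows that $f(u):=2\eta u-J(\sqrt u)$ is concave on $[0,\frac14]$. By the choice of $\eta$, it increases from $f(0)=0$ to $f(\epsilon^2)=\xi$ and then decreases. Let $b_i:=p_i-\frac12$, and let $v_i$ be the variance of $Q_i$. A second use of Jensen's inequality gives
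$$2\eta\,\mathbb E\|Q-p\|^2-2\,\mathbb ED(Q\|p)\le\sum_i\bigl(f(b_i^2+v_i)-f(b_i^2)\bigr).$$
A term with $|b_i|\ge\epsilon$ is nonpositive. Any other term is at most $\xi$ and has $p_i>\frac12-\epsilon\ge\frac13$, so there are at most two such terms. ∎

Section 5 deduces the upper bound in (3) from this lemma.

### The lower bound

Take the uniform prior, and set $s:=\min(\frac12,\ell^{-2/5})$ and $T:=\lfloor sN\rfloor$. Define $a\ge\epsilon$ by
$$J(a)=\frac{\ell}{(1-s)^2N}\le\frac29.$$
Make $N-T$ balanced steps of amplitude $a$. By (13), each costs at most $\kappa(a)$. By (14), after these steps
$$\mathbb EZ\le K^s\exp\bigl(-s(1-s)(N-T)J(a)\bigr)\le1.$$
Use Lemma 2 for the last $T$ steps. By (15), the total waste satisfies
$$W\le N\kappa(a)+\frac{32}{s^4N}\le N\kappa(\epsilon)+\bigl((1-s)^{-4}-1\bigr)\frac{\ell^2}N+\frac{32}{s^4N}.$$
Here $(1-s)^{-4}-1\le30s\le30\ell^{-2/5}$. Also $s^{-4}=\max(16,\ell^{8/5})\le30\ell^{8/5}$, since $\ell\ge\ln2$. As $\ell-N\kappa(\epsilon)=2N\epsilon^2$, inequality (11) gives the lower bound in (3).

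The series for $J$ gives $N\kappa(\epsilon)=\frac{\ell^2}{3N}\bigl(1+O(\ell/N)\bigr)$, so (3) implies (4).

*Proof of Corollary 1.* By (1), Algorithm 1 ensures $\ell-R_N\ge\min\bigl(\ell/2,\ \phi(\ell/2)^2/(9N)\bigr)$. By (10), $\phi(\ell/2)\ge\ell/100$. This proves the first inequality.

For $N\ge18\ell$, the last inequality follows from (3), $N\kappa(\epsilon)\le\ell^2/N$ and $\ell\ge\ln2$. For $N<18\ell$ it follows from $V\ge0$. ∎

## 5 Derivation of the prediction algorithms

Lemmas 1 and 4 bound averages, whereas Learner needs bounds for every observation. The following property of the substitution function, implicit in [17, Section 5], converts one into the other.

**Proposition 1.** *Let $p=\operatorname{Sub}(G)$. The function $\omega\mapsto\lambda(\omega,p)-G(\omega)$ attains its maximum at every $\omega$ with $p_\omega>0$.*

*Proof.* We have $2p_\omega\ge\nu-G(\omega)$, with equality when $p_\omega>0$. Hence
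$$\lambda(\omega,p)-G(\omega)=1+\|p\|^2-2p_\omega-G(\omega)\le1+\|p\|^2-\nu,$$
again with equality when $p_\omega>0$. ∎

**Algorithm 1.** We show by induction that $\sum_k\Phi_t(R_t^k)\le K$. This holds for $t=0$. At step $t$ let $p:=\gamma_t$ and $r_k(\omega):=\lambda(\omega,p)-\lambda(\omega,\gamma_t^k)$.

Suppose that $\lambda(\omega,p)>G_t(\omega)$ for some $\omega$. By Proposition 1, this holds throughout the support of $p$. The definition of $G_t$ then gives
$$\mathbb E_p\sum_k\Phi_t(R_{t-1}^k+r_k)>K,$$
contradicting Lemma 1 and the inductive hypothesis. So $\lambda(\omega_t,p)\le G_t(\omega_t)$, which completes the induction. In particular $\Phi_N(R_N)\le K$, which is (1).

**Algorithm 2.** Keep the notation $p$ and $r_k$. We bound $\lambda(\omega,p)-G_t(\omega)$, the analogue of the mixability gap of [4]. By Proposition 1,
$$\eta\max_\omega\bigl(\lambda(\omega,p)-G_t(\omega)\bigr)=\mathbb E_p\ln\sum_kw^ke^{\eta r_k}.\tag{17}$$
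Draw $\omega$ from $p$, and then draw $k$ with probability $P(k\mid\omega)\propto w^ke^{\eta r_k(\omega)}$. Let $\bar w$ be the distribution of $k$, and let $Q$ be the conditional distribution of $\omega$ given $k$, so that $\mathbb EQ=p$. The right-hand side of (17) equals
$$\mathbb E\Bigl(\eta r_k(\omega)-\ln\frac{P(k\mid\omega)}{w^k}\Bigr)=\eta\,\mathbb E\bigl(\|Q-p\|^2-\|Q-\gamma_t^k\|^2\bigr)-\mathbb ED(Q\|p)-D(\bar w\|w).$$
By Lemma 4 this is at most $\xi$. The sum of the $G_t(\omega_t)$ telescopes, so
$$L_N\le-\frac1\eta\ln\Bigl(\frac1K\sum_ke^{-\eta L_N^k}\Bigr)+\frac{N\xi}\eta\le\min_kL_N^k+\frac{\ell+N\xi}\eta=\min_kL_N^k+2N\epsilon^2.$$
This completes the proofs of both theorems.

## 6 Conclusion

We have found the second term of the optimal regret in the Brier game. Unlike the first term, it depends on whether the bound $\ln K$ must hold at all times. The gain is numerically small when $N$ is much larger than $(\ln K)^2$, and we make no claim about empirical performance.

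Two questions remain. For fixed $K$, Corollary 1 gives the rate $1/N$ but not the exact coefficient. For $N<18\ln K$ we have determined only the order of the gain, and there the exact answer must depend on $n$: if $K\ge n^N$, the value of the game is $(1-1/n)N$.

## Appendix A. Vontobel's theorem

Lemma 4 uses the following result from Vontobel's study of the Bethe permanent [14]. A proof is included for completeness.

**Theorem 3 (Vontobel).** *The function $\Psi(q):=\sum_i\bigl(q_i\ln q_i-(1-q_i)\ln(1-q_i)\bigr)$ is convex on $\Gamma$.*

The function in Lemma 4 is $\Psi-n\ln2$.

*Proof.* By continuity it suffices to consider the relative interior of $\Gamma$. The second derivative in a direction $v$ with $\sum_iv_i=0$ is
$$\sum_i\frac{1-2q_i}{q_i(1-q_i)}\,v_i^2.$$
This is nonnegative if all $q_i\le\frac12$. Otherwise suppose $q_1>\frac12$. For $j>1$ we have $q_j\le1-q_1$, and so $(1-q_j)/(1-2q_j)\le q_1/(2q_1-1)$. By the Cauchy–Schwarz inequality,
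$$v_1^2=\Bigl(\sum_{j>1}v_j\Bigr)^2\le\sum_{j>1}\frac{q_j(1-q_j)}{1-2q_j}\sum_{j>1}\frac{1-2q_j}{q_j(1-q_j)}v_j^2\le\frac{q_1(1-q_1)}{2q_1-1}\sum_{j>1}\frac{1-2q_j}{q_j(1-q_j)}v_j^2.$$
Thus the second derivative is again nonnegative. ∎

## Appendix B. Comparison with the strong aggregating algorithm

The algorithm of [17] is Algorithm 2 with $\eta=1$. By [10], it has the best bound among the generalized aggregating algorithms of [12]. It does not, however, attain the gain of order $1/N$.

**Proposition 2.** *If $\ln(KN^3)<2N$, there is a play in which the strong aggregating algorithm has*
$$R_N\ge\ln K-\frac{1+(\ln(KN^3))^4/192}{N^3}.$$

*Proof.* Put $a:=\ln(KN^3)/(4N)<\frac12$. At every step, expert 1 predicts $[a]$, the other experts predict $[-a]$, and the observation is 1.

We have $|G_t(1)-G_t(2)|\le4a<2$. By Jensen's inequality,
$$\nu:=1+\tfrac12\bigl(G_t(1)+G_t(2)\bigr)\le\tfrac32+2a^2,$$
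and the right-hand side equals $G_t(\omega)$ for every $\omega>2$. So this $\nu$ is the threshold defining $\operatorname{Sub}(G_t)$, and $\gamma_t$ has support $\{1,2\}$. By Proposition 1, there is a number $b_t$ with $\lambda(\omega,\gamma_t)=G_t(\omega)-b_t$ for $\omega=1,2$.

Consider the even function
$$\psi(z):=e^{-\lambda(1,[z])}+e^{-\lambda(2,[z])}=2e^{-1/2-2z^2}\cosh2z.$$
Writing $\gamma_t=[z_t]$, we have $\psi(z_t)=e^{b_t}\psi(a)$. The inequalities $u^2/2-u^4/12\le\ln\cosh u\le u^2/2$ then give $b_t\le4a^4/3$. Summing over $t$,
$$R_N^1\ge\ln K-\ln\bigl(1+(K-1)e^{-4aN}\bigr)-\tfrac43Na^4.$$
Substituting the value of $a$ proves the claim. ∎
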